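\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\s}{\mathbf s}
\newcommand{\z}{\mathbf z}\newcommand{\w}{\mathbf w}\newcommand{\h}{\mathbf h}
\newcommand{\p}{\mathbf p}\newcommand{\q}{\mathbf q}\newcommand{\g}{\mathbf g}
\newcommand{\e}{\mathbf e}\newcommand{\bb}{\mathbf b}\newcommand{\bc}{\mathbf c}
\newcommand{\su}{\mathbf u}\newcommand{\sv}{\mathbf v}
\newcommand{\br}{\mathbb R}\newcommand{\TC}{\mathcal T}\newcommand{\ZC}{\mathcal Z}
\newcommand{\FC}{\mathcal F}\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ABIP}{\textsf{ABIP}}

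\title{Strict Complementarity without Centering\\ in the ADMM-Based Interior-Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly complementary solution of the homogeneous self-dual embedding of a linear program (LP) yields an optimal solution or a certificate of infeasibility. Other solutions may yield neither. Interior-point methods reach strictly complementary solutions because they stay near the central path. The ADMM-based interior-point method (\ABIP) of Lin, Ma, Ye and Zhang uses a stopping test that is too loose to ensure this. We ask whether it reaches such a solution anyway, and whether it needs its barrier to do so. With the rescaling heuristic of the \ABIP{} software, we prove that the method converges to a strictly complementary solution from every starting point, with a margin independent of that point. It takes $O(\log(1/\varepsilon))$ ADMM steps, whereas the known bound for \ABIP{} is $O(\varepsilon^{-1}\log(1/\varepsilon))$. With the barrier removed, we prove that the iterates converge linearly in \emph{entrywise relative} error, after an explicit number of steps that does not depend on how small the entries of the limit are. Consequently over-relaxation can replace the barrier: on every LP, over-relaxed ADMM reaches a strictly complementary solution from almost every starting point.
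\end{abstract}

\section{Introduction}
The homogeneous self-dual embedding of Ye, Todd and Mizuno \cite{YTM} turns any linear program (LP) into a problem that has a solution. Two scalars carry the answer to the original LP: $\tau>0$ signals an optimal solution, and $\kappa>0$ signals infeasibility. A solution with $\tau=\kappa=0$ need not say anything. Interior-point methods avoid such solutions because, as G\"uler and Ye \cite{GY} showed, feasible iterates in a neighborhood of the central path have only strictly complementary limit points.

Lin, Ma, Ye and Zhang \cite{LMYZ} replaced the Newton steps in this scheme by steps of the alternating direction method of multipliers (ADMM). Their method, \ABIP, keeps all complementary products equal to a parameter $\mu$. It multiplies $\mu$ by $\gamma\in(0,1)$ once the residual of the linear equations is of order $\sqrt\mu$. They bound the number of steps needed to reach $\mu<\varepsilon$ by $O(\varepsilon^{-1}\log(1/\varepsilon))$, and Deng \emph{et al.}\ \cite{Deng} give the same bound for conic programs. Two features of the experiments in \cite{LMYZ} are absent from this analysis. One is over-relaxation, with parameter $\alpha=1.8$. The other is the way the iterate is rescaled when $\mu$ decreases. The analysis multiplies all variables by $\sqrt\gamma$, which we call the \emph{uniform rule}. The software follows a referee's suggestion and multiplies only the smaller member of each complementary pair by $\gamma$, which we call the \emph{one-sided rule}. At $\mu=0$ the iteration becomes that of \textsf{SCS} \cite{SCS}.

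Does \ABIP{} reach a strictly complementary solution, and if so, is the barrier responsible? The proofs of \cite[Lemma 3.5]{LMYZ} and \cite[Proposition 4]{Deng} infer from the stopping test that the iterates approach the central path. The test does not imply this: for small $\mu$ it is passed by an $O(\mu)$ perturbation of \emph{any} strictly complementary solution, however close that solution is to the boundary of the optimal face. A different argument is needed.

Our answer has two parts. First, with the one-sided rule, \ABIP{} always converges to a strictly complementary solution, for every $\gamma$. The larger member of each pair has a limit bounded below independently of the starting point, and the inner loops have bounded length (Theorem~\ref{thm:abip}). The choice of rule matters: on the embedding used by \textsf{SCS}, the uniform rule needs $\Omega(1/\varepsilon)$ steps and the one-sided rule needs $O(\log(1/\varepsilon))$. Second, let $\mu=0$ and $1\le\alpha<2$, and let $z_i^t$ be the difference of the $i$-th complementary pair at step $t$. Then
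\[
|z_i^t-z_i^\infty|\le\rho^{\,t-T}\,|z_i^\infty|\qquad\text{for all } t\ge T,
\]
where $\rho<1$ and $T$ do not depend on the limit (Theorem~\ref{thm:rel}). For $\alpha>1$ it follows that the limit is strictly complementary unless the starting point lies on certain hyperplanes (Corollary~\ref{cor:generic}).

The closest earlier work concerns active-set identification. Liang, Fadili and Peyr\'e \cite{LFP} prove identification for ADMM when the limit is nondegenerate. Lu and Yang \cite{LY}, for the primal-dual hybrid gradient method (PDHG), and D\'iaz \emph{et al.}\ \cite{DILY}, for a class that includes ADMM, identify the nondegenerate indices of an arbitrary limit. Their bounds grow without limit as the smallest nonzero margin $\delta$ of the selected solution tends to zero. The recent paper \cite{FI} shows that PDHG identifies the degenerate indices too, so finite identification is not itself new. Theorem~\ref{thm:rel}, which also covers PDHG, adds the relative error estimate and removes $\delta$. For ADMM on rational data it replaces the factor $\log(1/\delta)$ in \cite[Theorem 4.2]{DILY} by a polynomial in the input length.

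Linear convergence to a strictly complementary solution has recently been obtained with non-Euclidean steps, by Ding and Yang \cite{DY} for semidefinite programs and by Hou and Toh \cite{HT} for optimal transport. For ordinary ADMM on semidefinite programs, Kang, Jiang and Yang \cite{KJY} assume that the limit is strictly complementary and observe that random starts often produce one. Corollary~\ref{cor:generic} proves an LP version of that observation. A barrier version of PDHG is studied in \cite{ZCV}. Our main tool is an inequality for exponentially weighted sums of iterates. It is modeled on Pringsheim's theorem on power series with nonnegative coefficients and on Datko's stability argument \cite{Datko}.

\subsection{Notation and Organization}
Vectors are bold, $\e$ is the all-ones vector, $\e_i$ is a coordinate vector, and $\z_D$ is the restriction of $\z$ to an index set $D$. Unmarked norms are Euclidean. Superscripts count ADMM steps. All parameters are fixed during a run, and arithmetic is exact.

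Section~\ref{sec:hsd} writes the \ABIP{} step as a map of a single vector. Section~\ref{sec:barrier} treats a positive barrier parameter, and Section~\ref{sec:free} treats $\mu=0$. Section~\ref{sec:concl} concludes.

\section{The Self-Dual Embedding and the ABIP Step}\label{sec:hsd}
Let $A\in\br^{m\times n}$ have full row rank, and consider
\begin{equation}\label{lp}
\min\{\bc^\top\x: A\x=\bb,\ \x\ge0\},\qquad \max\{\bb^\top\y: A^\top\y+\s=\bc,\ \s\ge0\}.
\end{equation}
Put $\su=(\y,\x,\tau,\theta)$, $\sv=(0,\s,\kappa,0)$, $\q=(0,0,0,n+1)$ and
\[
Q=\begin{bmatrix}0&A&-\bb&\bb-A\e\\-A^\top&0&\bc&\e-\bc\\ \bb^\top&-\bc^\top&0&\bc^\top\e+1\\ (A\e-\bb)^\top&(\bc-\e)^\top&-\bc^\top\e-1&0\end{bmatrix}.
\]
Let $J$ index the entries $(\x,\tau)$ of $\su$. The optimal solutions of the embedding are the solutions of
\begin{equation}\label{hsd}
\sv=Q\su+\q,\qquad u_i,v_i\ge0,\ \ u_iv_i=0\ \ (i\in J),\qquad v_i=0\ \ (i\notin J).
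\end{equation}
We call this the \emph{full model}. Its solutions have $(n+1)\theta=\su^\top\sv=0$. Deleting $\theta$ and the last equation gives the \emph{reduced model} \cite{XHY}, which has the same form with $\q=0$. It is the model of \textsf{SCS}, and the linear algebra in \cite[Section 4.4]{LMYZ} is written for it. Unless stated otherwise, our results hold for both models. We write $d$ for the order of $Q$.

\begin{theorem}[Theorems 2 and 3 in \cite{YTM}]\label{thm:ytm}
System \eqref{hsd} has a strictly complementary solution, meaning one with $u_i+v_i>0$ for all $i\in J$. If such a solution has $\tau>0$, then $(\x,\y,\s)/\tau$ is optimal for \eqref{lp}. If it has $\kappa>0$, then $\x$ or $\y$ certifies that one of the two problems is infeasible.
\end{theorem}

We write $\mu$ for the ratio $\mu^k/\beta$ of \cite{LMYZ}, where $\beta$ is the penalty parameter. For $\mu\ge0$ and $\z\in\br^d$, let $|\z|_\mu$ have entries $\sqrt{z_i^2+4\mu}$ for $i\in J$ and $z_i$ for $i\notin J$. Abbreviate $|\z|_0$ to $|\z|$. The formulas
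\begin{equation}\label{uv}
\su=\tfrac12(|\z|_\mu+\z),\qquad \sv=\tfrac12(|\z|_\mu-\z)
\end{equation}
parametrize the pairs that are nonnegative on $J$ with $u_iv_i=\mu$ there and have $v_i=0$ elsewhere. One \ABIP{} step \cite[Sections 3.2 and 4.2]{LMYZ} computes $\tilde\su=(I+Q)^{-1}(\su+\sv-\q)$ and applies \eqref{uv} to $\alpha\tilde\su+(1-\alpha)\su-\sv$. Throughout we take $1\le\alpha<2$ and put $a=\alpha/2$. The step therefore sends $\z$ to
\begin{equation}\label{T}
\TC_\mu\z=\z+\alpha(I+Q)^{-1}(\sv-Q\su-\q)=(1-a)\z+aC|\z|_\mu+\g,
\end{equation}
where $C=2(I+Q)^{-1}-I$ and $\g=-\alpha(I+Q)^{-1}\q$. The matrix $C$ is orthogonal because $Q$ is skew-symmetric. This use of the Cayley transform goes back to Broyden \cite{Broyden}; see also \cite{PG} for the parametrization \eqref{uv}.

We collect some standard consequences. The map $|\cdot|_\mu$ is nonexpansive, so $\TC_\mu$ is averaged \cite{BC}:
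\begin{equation}\label{avg}
\|\TC_\mu\z-\TC_\mu\w\|^2\le\|\z-\w\|^2-\tfrac{1-a}{a}\|(\z-\TC_\mu\z)-(\w-\TC_\mu\w)\|^2 .
\end{equation}
In particular the residual $r_\mu(\z)=\|\z-\TC_\mu\z\|$ does not increase along a trajectory of $\TC_\mu$. For $i\in J$ we have
\begin{equation}\label{small}
\tfrac12\big((|\z|_\mu)_i-|z_i|\big)=\min\{u_i,v_i\}\le\min\{\sqrt\mu,\ \mu/|z_i|\},\qquad\text{so}\qquad \|\TC_\mu\z-\TC_0\z\|\le2\sqrt{d\mu}.
\end{equation}

The set $\ZC$ of fixed points of $\TC_0$ corresponds to the solutions of \eqref{hsd}. Strict complementarity means that $z_i\ne0$ for all $i\in J$. Fix one such point, and let $\Sigma$ be the diagonal matrix that holds its signs on $J$ and ones elsewhere. Any $\z,\w\in\ZC$ satisfy $\z-\w=C(|\z|-|\w|)$, and comparing norms gives $z_iw_i\ge0$ on $J$. Hence $|\z|=\Sigma\z$ on $\ZC$, and $\ZC$ is the polyhedron
\[
\ZC=\{\z:\ \z=C\Sigma\z+\g/a,\ \ (\Sigma\z)_J\ge0\}.
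\]

Since $\TC_0$ is piecewise affine, Robinson's theorem \cite{Rob} gives $H_0\ge1$ and $\delta_0>0$ such that
\begin{equation}\label{eb}
\dist(\z,\ZC)\le H_0\,r_0(\z)\qquad\text{whenever } r_0(\z)\le\delta_0 .
\end{equation}
For $R\ge1$, the same bound holds on $\{\dist(\z,\ZC)\le R\}$ with $H=\max\{H_0,R/\delta_0\}$ in place of $H_0$. On that set \eqref{avg} yields
\begin{equation}\label{lin}
\dist(\TC_0\z,\ZC)\le\big(1-\tfrac{1-a}{aH^2}\big)^{1/2}\dist(\z,\ZC).
\end{equation}
The trajectory $\TC_0^t\z$ converges to some $\z^\infty\in\ZC$. Its distance to each point of $\ZC$ is nonincreasing, so $\|\z-\z^\infty\|\le2\dist(\z,\ZC)$. Thus there is a positive integer $\Theta$, the \emph{halving time}, with
\begin{equation}\label{half}
\|\TC_0^\Theta\z-\z^\infty\|\le\tfrac12\|\z-\z^\infty\|\qquad\text{whenever }\dist(\z,\ZC)\le R.
\end{equation}
One may take $\Theta=\lceil3aH^2/(1-a)\rceil$. In the reduced model \eqref{eb} holds everywhere by homogeneity, so we may take $H=H_0$ and $R=\infty$.

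\section{ABIP with a Positive Barrier Parameter}\label{sec:barrier}

\subsection{The Method}
Algorithm~\ref{alg} is \ABIP{} with the stopping test of \cite{LMYZ} and the one-sided rule of \cite[Section 5]{LMYZ}. We apply the test after each step, so that no inner loop is empty. We read the rule as leaving the free variables unchanged.

\begin{algorithm}[ht]
\caption{\ABIP{} with the one-sided rule}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\alpha\in[1,2)$, $\beta>0$, $\gamma\in(0,1)$, $\mu_0>0$ and $\z^0\in\br^d$.
\FOR{$t=0,1,2,\ldots$}
\STATE Put $\hat\z^{t+1}=\TC_{\mu_t}\z^t$, and obtain $(\su,\sv)$ from $\hat\z^{t+1}$ and $\mu_t$ by \eqref{uv}.
\IF{$\|Q\su+\q-\sv\|^2\le\beta\mu_t$}
\STATE For each $i\in J$, multiply the smaller of $u_i,v_i$ by $\gamma$, breaking ties arbitrarily.
\STATE Put $\z^{t+1}=\su-\sv$ and $\mu_{t+1}=\gamma\mu_t$.
\ELSE
\STATE Put $\z^{t+1}=\hat\z^{t+1}$ and $\mu_{t+1}=\mu_t$.
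\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Inner loop $k$ consists of the steps with $\mu_t=\gamma^k\mu_0$. We write $(\su^t,\sv^t)$ for the pair given by $\z^t$ and $\mu_t$, and put $\sigma_t=\sqrt{\mu_t}$. In this section a \emph{constant}, including one hidden in $O(\cdot)$, may depend on the LP and on $\alpha,\beta,\gamma,\mu_0$, but not on $\z^0$.

\subsection{Convergence and Iteration Complexity}
We first bound the inner loops, by comparing the iterates with a nearby solution instead of a central point.

\begin{lemma}\label{lem:inner}
Every inner loop ends. Moreover, for each constant $K$ there are constants $\bar\mu>0$ and $\bar N$ such that an inner loop with $\mu\le\bar\mu$ ends within $\bar N$ steps of any iterate $\z$ with $\dist(\z,\ZC)\le K\sqrt\mu$.
\end{lemma}
\begin{proof}
By \eqref{T}, the test is passed at every point with $r_\mu\le c_0\sqrt\mu$, where $c_0=\alpha\sqrt\beta/\|I+Q\|$. Sum \eqref{avg} along the trajectories of $\z$ and an arbitrary $\w$. Since both residuals are nonincreasing, we obtain
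\begin{equation}\label{compare}
r_\mu(\TC_\mu^j\z)\le r_\mu(\w)+\sqrt{\tfrac{a}{(1-a)j}}\;\|\z-\w\|\qquad(j\ge1).
\end{equation}

Fix $\z^*\in\ZC$ and $\delta>0$. Let $\w$ be the fixed point of the contraction $\z\mapsto\z^*+(1+\delta)^{-1}C(|\z|_\mu-|\z^*|)$. Expanding the squares gives
\[
(1+\delta)^2\|\w-\z^*\|^2=\big\||\w|_\mu-|\z^*|\big\|^2\le\|\w-\z^*\|^2+4d\mu .
\]
Hence $r_\mu(\w)=a\delta\|\w-\z^*\|\le\sqrt{2d\mu\delta}$. As $\delta$ is arbitrary, \eqref{compare} proves the first claim.

Now take $\delta=4\sqrt{d\mu}/c_0$. For small $\mu$, the set $\ZC_\delta=\{\w\in\ZC:(\Sigma\w)_J\ge\delta\e\}$ is nonempty by Theorem~\ref{thm:ytm}. Each point of $\ZC$ violates its defining inequalities by at most $\delta$, and so lies within $O(\delta)$ of it by Hoffman's bound \cite{Hof}. Thus some $\w\in\ZC_\delta$ has $\|\z-\w\|=O(\sqrt\mu)$. By \eqref{small}, $r_\mu(\w)\le2\sqrt d\,\mu/\delta=c_0\sqrt\mu/2$. The second claim follows from \eqref{compare}.
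\end{proof}

\begin{lemma}\label{lem:conv}
The iterates converge to some $\z^\infty\in\ZC$. There are constants $k_0\ge1$, $\bar N$ and $K_1$ such that every inner loop $k\ge k_0$ has at most $\bar N$ steps. If loop $k_0$ begins at step $t_0$, then for $t\ge t_0$
\begin{equation}\label{scale}
\sqrt\gamma\,\sigma_t\le\sigma_{t+1}\le\sigma_t,\qquad \sigma_{t+\bar N}\le\sqrt\gamma\,\sigma_t,\qquad \|\z^t-\z^\infty\|\le K_1\sigma_t .
\end{equation}
\end{lemma}
\begin{proof}
A point that passes the test has $r_\mu\le\alpha\sqrt{\beta\mu}$. By \eqref{small}, the one-sided rule moves it by at most $\sqrt{d\mu}$. So every loop but the first starts at a point where $r_0$ and $r_\mu$ are $O(\sqrt\mu)$. For small $\mu$, \eqref{eb} and Lemma~\ref{lem:inner} bound the length of the loop. This gives the first two statements in \eqref{scale}. Since $r_\mu$ does not increase within a loop, we have $\|\z^{t+1}-\z^t\|=O(\sigma_t)$ and $r_0(\z^t)=O(\sigma_t)$. Summing the first estimate gives the third statement, and the second shows that $\z^\infty\in\ZC$.
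\end{proof}

It remains to keep the limit away from the boundary. Given $\delta>0$, call an integer interval $[t',t'']$ with $t'\ge t_0$ \emph{$\delta$-separating} if
\[
D=\{i\in J:|z_i^\infty|\le\delta\sigma_{t''}\}\ne\emptyset\qquad\text{and}\qquad |z_i^\infty|\ge\sigma_{t'}/\delta\quad(i\in J\setminus D).
\]
On such an interval the limit looks degenerate at the scale of the iterates. The next two lemmas show that this cannot last long. Put $\omega=\frac12\ln(1/\gamma)$.

\begin{lemma}\label{lem:weight}
There are constants $\delta\in(0,1]$ and $K_2$ with the following property. Let $e^{-2\omega}\le\lambda\le e^{-\omega/(2\bar N)}$ and $\xi_t=\lambda^{-t}\sigma_t$. If $t_1<t_2$ lie in a $\delta$-separating interval, then
\begin{equation}\label{ends}
\sum_{t=t_1}^{t_2}\xi_t\le K_2(\xi_{t_1}+\xi_{t_2}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta\le\min\{1,1/(2K_1)\}$. The hidden constants below do not depend on $\delta$. Obtain $\z'$ from $\z^\infty$ by setting the entries in $D$ to zero. For $t$ in the interval, put $\h^t=\z^t-\z'$ and
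\[
(\hat h_i^t,\ p_i^t)=\begin{cases}(\hat z_i^t,\ u_i^t+v_i^t),&i\in D,\\ (h_i^t,\ \Sigma_{ii}h_i^t),&i\notin D.\end{cases}
\]
Rescaling does not decrease any $|z_i|$, so $\|\hat\h^t\|\le\|\h^t\|=O(\sigma_t)$. Also $r_0(\z')=O(\delta\sigma_t)$. For $i\in J\setminus D$, \eqref{scale} gives $\Sigma_{ii}z_i^t\ge\sigma_t/(2\delta)$. By \eqref{small}, it follows that $\min\{u_i^t,v_i^t\}\le2\delta\sigma_t$ and $|z_i^t-\hat z_i^t|\le2\delta\sigma_t/\gamma$. Subtracting $\TC_0\z'$ from $\hat\z^{t+1}=\TC_{\mu_t}\z^t$ therefore yields
\begin{equation}\label{rec}
aC\p^t=\hat\h^{t+1}-(1-a)\h^t+O(\delta\sigma_t)\qquad(t_1\le t<t_2).
\end{equation}

Let $\zeta=\max\{|\lambda-1+a|,\ (1-a)\frac{1-\gamma}{1+\gamma}\}$. Since $a\ge\frac12$ and $\lambda$ lies in a compact subset of $(0,1)$, we have $a-\zeta\ge\eta$ for a constant $\eta>0$. We claim that
\begin{equation}\label{entry}
|\lambda\hat h_i^t-(1-a)h_i^t|\le\zeta p_i^t\qquad(i\in D).
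\end{equation}
If no rescaling produced $\z^t$, this follows from $|h_i^t|\le p_i^t$. Otherwise, let $x\ge y\ge0$ be the members of the pair before rescaling. Then \eqref{entry} reads $|\lambda(x-y)-(1-a)(x-\gamma y)|\le\zeta(x+\gamma y)$. This holds at $y=0$ and at $y=x$, and hence in between by convexity.

Multiply \eqref{rec} by $\lambda^{-t}$ and sum over $t_1\le t<t_2$. With $\p=\sum\lambda^{-t}\p^t$, we get
\[
aC\p=\sum\lambda^{-t}\big(\lambda\hat\h^t-(1-a)\h^t\big)+O\Big(\xi_{t_1}+\xi_{t_2}+\delta\sum\xi_t\Big).
\]
Entry $i$ of the first sum on the right has modulus at most $\zeta|p_i|$. For $i\in D$ this follows from \eqref{entry}, and for $i\notin D$ the entry equals $(\lambda-1+a)\Sigma_{ii}p_i$. Since $C$ is orthogonal,
\[
\eta\|\p\|=O\Big(\xi_{t_1}+\xi_{t_2}+\delta\sum\xi_t\Big).
\]
For any $i\in D$ we have $p_i^t\ge2\sigma_t$, so $\|\p\|\ge2\sum\xi_t$. Taking $\delta$ small enough absorbs the last term and proves \eqref{ends}.
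\end{proof}

\begin{lemma}\label{lem:short}
For this $\delta$, there is a constant $T'$ such that no interval $[t',t'+T']$ is $\delta$-separating.
\end{lemma}
\begin{proof}
Fix an integer $j_0>6K_2^2$, and suppose that $[t',t'']$ is $\delta$-separating with $t''=t'+T'$. Let $\psi$ be a quadratic with $\psi'(t')=-2\omega$ and $\psi'(t'')=-\omega/(2\bar N)$, so that $0<\psi''\le2\omega/T'$. Choose the constant $T'\ge\max\{\omega j_0^2,\ j_0+\bar N\}$ so large that
\[
\psi'<-\omega\ \text{ on }[t',t'+j_0],\qquad \psi'>-\omega/\bar N\ \text{ on }[t''-j_0-\bar N,t''].
\]
Let $t^*$ maximize $f(t)=\ln\sigma_t-\psi(t)$ over the interval. By \eqref{scale}, $f(t+1)>f(t)$ for $t<t'+j_0$, and $f(t)<f(t-\bar N)$ for $t>t''-j_0$. So $t^*\pm j_0$ lie in the interval. Take $\lambda=e^{\psi'(t^*)}$. The inequalities $f(t^*\pm j_0)\le f(t^*)$ give $\ln(\xi_{t^*\pm j_0}/\xi_{t^*})\le\omega j_0^2/T'\le1$.

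By \eqref{ends}, $\xi_{t^*-j}+\xi_{t^*+j}\ge\xi_{t^*}/K_2$ for $1\le j\le j_0$. Summing over $j$ and using \eqref{ends} again,
\[
j_0\,\xi_{t^*}/K_2\le K_2(\xi_{t^*-j_0}+\xi_{t^*+j_0})\le6K_2\,\xi_{t^*}.
\]
This contradicts the choice of $j_0$.
\end{proof}

The first main result follows.

\begin{theorem}\label{thm:abip}
For every LP and all $\alpha\in[1,2)$, $\beta>0$, $\gamma\in(0,1)$ and $\mu_0>0$, there is $c_*>0$ such that, from every starting point, Algorithm~\ref{alg} converges linearly to a solution of \eqref{hsd} with
\[
u_i^\infty+v_i^\infty\ge c_*\qquad\text{for all } i\in J.
\]
After the first $k_0$ inner loops, each loop has at most $\bar N$ steps, where $k_0$ and $\bar N$ are also independent of the starting point.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:conv} and \eqref{small}, only the lower bound on $u_i^\infty+v_i^\infty=|z_i^\infty|$ remains. Choose a constant integer $G$ with $\sigma_{t+G}\le\delta^2\sigma_t$ for $t\ge t_0$. Put $t_j'=t_0+j(T'+G)$ for $0\le j\le|J|$. The $|J|+1$ open intervals $(\delta\sigma_{t_j'+T'},\ \sigma_{t_j'}/\delta)$ are disjoint, so one of them contains none of the numbers $|z_i^\infty|$, $i\in J$. For that $j$, Lemma~\ref{lem:short} forces the set $D$ of $[t_j',t_j'+T']$ to be empty. Hence
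\[
|z_i^\infty|\ge\sigma_{t_j'}\ge\sqrt{\mu_0}\;\gamma^{(k_0+|J|(T'+G))/2}\qquad(i\in J).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:log}
After $t_0+O(\log(1/\varepsilon))$ steps, with $t_0$ independent of $\varepsilon$, Algorithm~\ref{alg} has $\mu_t<\varepsilon$ and provides a point within $\varepsilon$ of either a strictly complementary optimal solution of \eqref{lp} or a certificate of infeasibility.
\end{corollary}
\begin{proof}
We have $\tau^\infty\ge c_*$ or $\kappa^\infty\ge c_*$, and $(\su^t,\sv^t)$ is within $O(\sigma_t)$ of its limit. Apply \eqref{scale} and Theorem~\ref{thm:ytm}.
\end{proof}

\subsection{The Uniform Rule}
The uniform rule replaces lines 5 and 6 of Algorithm~\ref{alg} by $\z^{t+1}=\sqrt\gamma\,\hat\z^{t+1}$ and $\mu_{t+1}=\gamma\mu_t$. Part (i) below improves the bound of \cite{LMYZ} for the variant analyzed there. Part (ii) separates the two rules.

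\begin{proposition}
Use the uniform rule and a fixed starting point.
\begin{enumerate}
\item[(i)] In the full model, $\mu_t<\varepsilon$ after $O(\log^2(1/\varepsilon))$ steps as $\varepsilon\to0$.
\item[(ii)] In the reduced model, start from $\x=\s=\e$, $\tau=\kappa=1$, $\y=0$. After $t\ge1$ steps the candidate solution has $(\x/\tau)^\top(\s/\tau)\ge1/(12t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The pair $\su'=(0,\e,1,1)$, $\sv'=(0,\e,1,0)$ satisfies $\sv'=Q\su'+\q$. So every solution has $(\su-\su')^\top(\sv-\sv')=0$, that is, $\e^\top(\x+\s)+\tau+\kappa=n+1$. Since $A$ has full row rank, $\ZC$ is bounded. By \eqref{eb}, every loop with small $\mu$ then starts within a fixed distance $R$ of $\ZC$. By \eqref{lin} and \eqref{small}, it stays within that distance and reaches distance $O(\sqrt\mu)$ in $O(\log(1/\mu))$ steps. Apply Lemma~\ref{lem:inner} and sum over the $O(\log(1/\varepsilon))$ loops.

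(ii) Here $\g=0$, so $\|\TC_\mu\z\|^2\le(1-a)\|\z\|^2+a\big\||\z|_\mu\big\|^2\le\|\z\|^2+4(n+1)\mu$. The uniform rule preserves $\|\z\|^2/\mu$, and $\z^0=0$. Hence $\tau^2\le\|\z^t\|^2+4\mu_t\le(4(n+1)t+4)\mu_t\le12nt\mu_t$, while $\x^\top\s=n\mu_t$.
\end{proof}

\section{Over-Relaxation without a Barrier}\label{sec:free}
We now study $\z^{t+1}=\TC_0\z^t$. There is no longer a common scale $\sqrt\mu$, and the entries of the limit can have arbitrarily different sizes. We treat them one at a time, from the largest to the smallest.

\subsection{The Iteration near a Face}
Let $M=(1-a)I+aC\Sigma$. This matrix is normal. Let $\rho<1$ be the largest modulus of its eigenvalues other than $1$, with $\rho=0$ if there are none. For a nonempty set $D\subseteq J$, define
\[
\varphi_D(\h)_i=\begin{cases}|h_i|,&i\in D,\\ \Sigma_{ii}h_i,&i\notin D,\end{cases}\qquad
G_D\h=(1-a)\h+aC\varphi_D(\h)=M\h+aC(\varphi_D(\h)-\Sigma\h).
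\]
Let $W_D$ be the smallest $C\Sigma$-invariant subspace that contains $\e_i$ for all $i\in D$, and let $P_D$ be the orthogonal projector onto it. Since $C\Sigma$ is orthogonal, $P_D$ commutes with $M$. It also preserves the entries in $D$. The vector $C(\varphi_D(\h)-\Sigma\h)$ lies in $W_D$ and depends only on $\h_D$. Therefore $P_D$ commutes with $G_D$.

\begin{lemma}\label{lem:convex}
Every $\h$ satisfies $\|G_D\h\|\le\|\h\|$ and $\|G_D\h\|^2\le\|\h\|\,\|G_D^2\h\|$.
\end{lemma}
\begin{proof}
Put $\h'=G_D\h$, $\w=C\varphi_D(\h)$ and $\w'=C\varphi_D(\h')$. Then $\|\w\|=\|\h\|$, which gives the first claim. Also $\|\w'\|=\|\h'\|$ and $\w^\top\w'\ge\h^\top\h'$. Hence
\[
\|\h'\|^2=(1-a)\h^\top\h'+a\w^\top\h'\le\w^\top\big((1-a)\w'+a\h'\big).
\]
The vector in parentheses has the same norm as $(1-a)\h'+a\w'=G_D^2\h$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:Lambda}
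There is an integer $\Lambda\ge d$ such that, for every nonempty $D\subseteq J$:
\begin{enumerate}
\item[(a)] $\|\h\|\le2^\Lambda\max_{0\le t<d}\|(G_D^t\h)_D\|_\infty$ for all $\h\in W_D$;
\item[(b)] $\|G_D\h\|\le2^\Lambda\|G_D^2\h\|$ for all $\h$;
\item[(c)] if some $\z\in\ZC$ has $\|\z_D\|_\infty\le2^{-\Lambda}$, then some $\z'\in\ZC$ has $\z_D'=0$.
\end{enumerate}
If $A,\bb,\bc,\alpha$ are rational, then $\Lambda$ can be taken polynomial in their encoding length.
\end{lemma}
\begin{proof}
(a) This is the observability argument of linear systems theory. By the Cayley--Hamilton theorem, $W_D$ is spanned by the vectors $(M^\top)^t\e_i$ with $i\in D$ and $t<d$. So the polyhedron $\{\h\in W_D:\|(M^t\h)_D\|_\infty\le1\text{ for }t<d\}$ is bounded. Combine this with $\|G_D^t\h-M^t\h\|\le2\sum_{j<t}\|(G_D^j\h)_D\|$.

(b) Cover $\br^d$ by the polyhedral cones on which $\h_D$ and $(G_D\h)_D$ have prescribed weak signs. On each cone, and for each $j$ and each sign, minimize $\|G_D^2\h\|_\infty$ subject to $(G_D\h)_j=\pm1$. This is a linear program. If it is feasible, its value is attained, and so is positive by Lemma~\ref{lem:convex}. Homogeneity gives (b).

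(c) Each of the finitely many linear programs $\min\{\|\z_D\|_\infty:\z\in\ZC\}$ attains its value. Take $2^{-\Lambda}$ smaller than all the positive values.

For rational data, all these polyhedra and linear programs have polynomial encoding length. So do their vertices and optimal values.
\end{proof}

\subsection{Geometric Decay Cannot Persist}
Call a sequence $(\h^t,\p^t)_{t\ge0}$ \emph{admissible} if
\[
\h^{t+1}=(1-a)\h^t+aC\p^t,\qquad p_i^t\ge|h_i^t|\ \ (i\in D),\qquad p_i^t=\Sigma_{ii}h_i^t\ \ (i\notin D).
\]
A trajectory of $G_D$ is admissible with $\p^t=\varphi_D(\h^t)$. The admissible sequences form a convex cone that is invariant under time shifts. For $\lambda\in(0,1)$ and $\nu=\lceil4/(1-\lambda)\rceil$, the filter
\[
(\FC\h)^t=\frac1\nu\sum_{j=0}^{\nu-1}\lambda^{-j}\h^{t+j}
\]
therefore preserves admissibility. This allows us to apply the weighted-sum argument repeatedly.

\begin{lemma}\label{lem:filter}
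For every admissible sequence and every $L\ge1$,
\[
\|(\FC^L\p)^t\|\le2^{-L}\max_{0\le j\le L}\lambda^{-j\nu}\|\h^{t+j\nu}\|.
\]
\end{lemma}
\begin{proof}
Summing the recursion gives
\[
aC(\FC\p)^t=(\lambda-1+a)(\FC\h)^t+\tfrac\lambda\nu\big(\lambda^{-\nu}\h^{t+\nu}-\h^t\big).
\]
Admissibility implies $\|(\FC\h)^t\|\le\|(\FC\p)^t\|$. Since $a\ge\frac12$, we have $a-|\lambda-1+a|\ge\lambda(1-\lambda)$. Hence
\[
\|(\FC\h)^t\|\le\|(\FC\p)^t\|\le\frac{\|\h^t\|+\lambda^{-\nu}\|\h^{t+\nu}\|}{(1-\lambda)\nu}\le\tfrac12\max\{\|\h^t\|,\ \lambda^{-\nu}\|\h^{t+\nu}\|\}.
\]
Apply this to $(\FC^k\h,\FC^k\p)$ for $k=L-1,\ldots,0$.
\end{proof}

In the rest of this section, the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:slow}
Let $\h^t=G_D^t\h^0$ with $\h^0\in W_D$ and $\h^1\ne0$. Then $\ell_t=\ln(\|\h^t\|/\|\h^{t+1}\|)$ is finite, nonnegative and nonincreasing. For each $\delta\in(0,1]$, we have $\ell_t\le\delta$ after $O(\Lambda(\Lambda+1/\delta))$ steps.
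\end{lemma}
\begin{proof}
Lemmas~\ref{lem:convex} and \ref{lem:Lambda}(b) give the first claim and the bound $\ell_1\le\Lambda$.

Consider a time at which $\ell_t>0$. Shift that time to $0$ and normalize $\|\h^0\|=1$. Take $\lambda=e^{-\ell_0}$, $L=3\Lambda$, $\Delta=4\Lambda\nu\ge L\nu+d$ and $E=\exp(\Delta(\ell_0-\ell_\Delta))$. Since $\ell_t$ is nonincreasing,
\[
1\le\lambda^{-j}\|\h^j\|\le E\qquad(0\le j\le\Delta).
\]
Let $\p^t=\varphi_D(\h^t)$. Then $(\FC^L\p)^r=\sum_j\pi_j\lambda^{-j}\p^{r+j}$ for a probability vector $\pi$ supported on $[0,L\nu]$. For $0\le r<d$, Lemma~\ref{lem:filter} bounds the norm of this vector by $2^{-L}E$. Add its entries in $D$, sum over $r<d$, and use Lemma~\ref{lem:Lambda}(a):
\[
2^{-\Lambda}\le2^{-\Lambda}\sum_j\pi_j\lambda^{-j}\|\h^j\|\le\sum_{r<d}\sum_j\pi_j\lambda^{-j}\|\h_D^{r+j}\|_1\le d^{3/2}\,2^{-L}E.
\]
As $d^{3/2}\le2^\Lambda$, this gives $E\ge2^\Lambda$, and hence $\ell_0-\ell_\Delta\ge1/(6\nu)$.

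We have $\nu\le8/\min\{\ell_0,1\}$. So from any time $t$ with $\ell_t>0$, a round of at most $32\Lambda/\min\{\ell_t,1\}$ steps lowers $\ell_t$ by at least $\min\{\ell_t,1\}/48$. Starting from $\ell_1\le\Lambda$, the rounds that begin with $\ell_t>1$ take $O(\Lambda^2)$ steps in total. Each later round multiplies $\ell_t$ by at most $47/48$. The lengths of those that begin with $\ell_t>\delta$ therefore sum to $O(\Lambda/\delta)$.
\end{proof}

\subsection{Entrywise Convergence and Strict Complementarity}
The next lemma discards the part of the error that the entries in $D$ never see. What remains soon falls below the largest of their limits.

\begin{lemma}\label{lem:peel}
Let $\z^t\to\z^\infty$ be a trajectory of $\TC_0$ with $\|\z^0-\z^\infty\|\le R$, and let $\emptyset\ne D\subseteq J$. Suppose that some $\z'\in\ZC$ has $\z_D'=0$, and that $\|\z^0-\z^\infty\|\le|z_i^\infty|$ for all $i\in J\setminus D$. Then
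\[
\tilde\z^t=\z^\infty+P_D(\z^t-\z^\infty)
\]
is a trajectory of $\TC_0$ with $\tilde\z_D^t=\z_D^t$. Moreover, $\|\tilde\z^t-\z^\infty\|\le\|\z_D^\infty\|_\infty$ for all $t\ge T_1$, where $T_1=O(\Lambda(\Lambda+\Theta))$.
\end{lemma}
\begin{proof}
Both $\z^t$ and $\tilde\z^t$ stay in the ball of radius $\|\z^0-\z^\infty\|$ about $\z^\infty$. On this ball $\Sigma_{ii}z_i\ge0$ for $i\in J\setminus D$. So in the identity
\[
\TC_0\z-\z^\infty=M(\z-\z^\infty)+aC(|\z|-\Sigma\z),
\]
the last term lies in $W_D$ and depends only on $\z_D$. Applying $P_D$ proves the first claim.

On the same ball, $\TC_0\z-\z'=G_D(\z-\z')$. Thus $\h^t=P_D(\z^t-\z')$ is a trajectory of $G_D$ in $W_D$. Its limit satisfies $\h^t-\h^\infty=\tilde\z^t-\z^\infty$ and $\h_D^\infty=\z_D^\infty$. By \eqref{half} applied to $\tilde\z^t$, the norm $\|\h^t-\h^\infty\|$ at least halves every $\Theta$ steps.

If $\h^1=0$, then $\tilde\z^t=\z^\infty$ for $t\ge1$. Otherwise Lemma~\ref{lem:slow} gives a time $t=O(\Lambda(\Lambda+\Theta))$ with $\ell_t\le1/(4\Theta)$. At that time
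\[
\tfrac34\|\h^t\|\le\|\h^{t+\Theta}\|\le\|\h^\infty\|+\tfrac12\|\h^t-\h^\infty\|\le\tfrac32\|\h^\infty\|+\tfrac12\|\h^t\|.
\]
So $\|\h^t-\h^\infty\|\le7\|\h^\infty\|$. Since $\h^\infty\in W_D$ is fixed by $G_D$, Lemma~\ref{lem:Lambda}(a) gives $\|\h^\infty\|\le2^\Lambda\|\z_D^\infty\|_\infty$. Another $(\Lambda+3)\Theta$ steps complete the proof.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{thm:rel}
Let $\alpha\in[1,2)$ and $R\ge1$. There is an integer
\[
T=\Theta\lceil\log_2(2R)\rceil+O\big(d\Lambda(\Lambda+\Theta)\big)
\]
such that every trajectory of $\TC_0$ with $\dist(\z^0,\ZC)\le R$ satisfies
\begin{equation}\label{rel}
|z_i^t-z_i^\infty|\le\rho^{\,t-T}|z_i^\infty|\qquad\text{for all } i\in J\text{ and } t\ge T.
\end{equation}
In the reduced model, a single $T=O(d\Lambda(\Lambda+\Theta))$ works for all $\z^0\in\br^d$.
\end{theorem}
\begin{proof}
Let $D_0=\{i\in J:|z_i^\infty|\le2^{-\Lambda}\}$ and $T_0=\Theta(\lceil\log_2(2R)\rceil+\Lambda)$. By \eqref{half}, $\|\z^{T_0}-\z^\infty\|\le2^{-\Lambda}$. By Lemma~\ref{lem:Lambda}(c), some $\z'\in\ZC$ vanishes on $D_0$. In the reduced model, take instead $D_0=J$, $T_0=0$, $\z'=0$ and $R=\infty$.

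List $D_0$ as $i_1,\ldots,i_r$ in nonincreasing order of $|z_i^\infty|$, and put $D_k=\{i_{k+1},\ldots,i_r\}$. Starting at time $T_0$, apply Lemma~\ref{lem:peel} with $D_0,D_1,\ldots,D_{r-1}$ in turn. Each application after the first uses the trajectory produced by the previous one, and starts $T_1$ steps later. The subspaces $W_{D_k}$ are nested, so the $k$-th application gives
\begin{equation}\label{peeled}
\|P_{D_{k-1}}(\z^t-\z^\infty)\|\le|z_{i_k}^\infty|\qquad(t\ge T_0+kT_1).
\end{equation}
Since $|z_{i_k}^\infty|\le|z_i^\infty|$ for all $i\in J\setminus D_k$, this supplies the hypothesis of the next application.

Put $T=T_0+dT_1$. To each $i\in J$ assign a projector $P$, namely $P_{D_{k-1}}$ if $i=i_k$ and $I$ if $i\notin D_0$. For $t\ge T$ we have shown that
\[
|z_i^t-z_i^\infty|\le\|P(\z^t-\z^\infty)\|\le|z_i^\infty|.
\]
Hence $|\z^t|=\Sigma\z^t$, and $\z^{t+1}-\z^\infty=M(\z^t-\z^\infty)$ for $t\ge T$. The vectors $P(\z^t-\z^\infty)$ obey the same recursion and tend to zero. Since $M$ is normal, their norms shrink by a factor $\rho$ or less at each step. This proves \eqref{rel}.
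\end{proof}

For rational data, the signs are thus final after polynomially many halving times. Ill-conditioning of the LP still enters through $\Theta$, but it does not matter which solution the method selects. By \eqref{rel}, an entry of the limit can vanish only if it is exactly zero at step $T$. Over-relaxation makes that exceptional.

\begin{corollary}\label{cor:generic}
Let $1<\alpha<2$. The limit of $\TC_0^t\z^0$ is strictly complementary in each of the following cases.
\begin{enumerate}
\item[(i)] For fixed $\alpha$ and $R$: for all $\z^0$ with $\dist(\z^0,\ZC)\le R$ outside finitely many hyperplanes, and hence for almost every $\z^0\in\br^d$. In the reduced model, finitely many hyperplanes suffice for all of $\br^d$.
\item[(ii)] For fixed $\z^0$ with no zero entry in $J$: for all but countably many $\alpha$.
\item[(iii)] For integer $A,\bb,\bc$ and $\z^0=\e$: for every rational $\alpha$ whose numerator, in lowest terms, has a prime factor that does not divide $\det(I+Q)$.
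\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{rel}, it suffices to show that $z_i^T\ne0$ for all $i\in J$.

(i) At every point, $\TC_0^T$ agrees with one of finitely many affine maps. Their linear parts are products of matrices $(1-a)I+aCS$, where $S$ is a diagonal matrix with entries $\pm1$. These matrices are invertible because $a>1-a$. So for each of the affine maps, the equation $z_i^T=0$ defines a hyperplane.

(ii) Fix $t$ and the signs of $\z^0,\ldots,\z^{t-1}$. By the first formula in \eqref{T}, $z_i^t$ is then a polynomial in $\alpha$ with constant term $z_i^0\ne0$. There are countably many such polynomials, and each has finitely many roots.

(iii) Let $p$ be the prime, and work in the ring of fractions with denominator prime to $p$. It contains the entries of $(I+Q)^{-1}$, and $\alpha\equiv0\pmod p$. Each entry of $\su^t$ and $\sv^t$ is $0$ or $\pm z_i^t$. By \eqref{T} and induction, $\z^t\equiv\e\pmod p$ for all $t$.
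\end{proof}

For example, part (iii) covers the value $\alpha=9/5$ used in \cite{LMYZ} whenever $3\nmid\det(I+Q)$.

\begin{remark}
The lower limits on $\alpha$ are sharp. In the reduced model with $\bb=0$ and $\bc=0$, the entry $z=\tau-\kappa$ evolves by $z\mapsto(1-a)z+a|z|$. If $0<\alpha\le1$ and $z^0<0$, then $z^t=(1-\alpha)^tz^0\to0$. So \eqref{rel} fails for $\alpha<1$, and Corollary~\ref{cor:generic}(i) fails on a half-space for $\alpha\le1$. For every $\alpha$, the start $z^0=0$ ends at $\tau=\kappa=0$. By Theorem~\ref{thm:abip}, the barrier removes all such exceptions.
\end{remark}

\begin{remark}
Apart from the bound on the size of $\Lambda$, Theorem~\ref{thm:rel} and Corollary~\ref{cor:generic}(i) use only that $C$ is orthogonal and that some fixed point has no zero entry in $J$. They therefore apply to PDHG on a solvable LP, through the equivalence of \cite{OV}. Indeed, for a step size $\eta$ with $\eta\|A\|<1$, the PDHG step is
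\[
\x^+=(\x-\eta(\bc-A^\top\y))_+,\qquad \y^+=\y-\eta(A(2\x^+-\x)-\bb).
\]
Let $B=[\,\eta A\ \ (I-\eta^2AA^\top)^{1/2}\,]$, so that $BB^\top=I$. The affine bijection $\z=(\x-\eta\bc,0)+B^\top\y$ turns this step into $\z\mapsto\frac12\z+\frac12C|\z|+\g$, with $J=\{1,\ldots,n\}$ and $C=(I-2B^\top B)\operatorname{Diag}(I_n,-I_m)$. A strictly complementary fixed point exists by Theorem~\ref{thm:ytm}. Relaxing $(\x,\y)$ by $\alpha$ relaxes $\z$ by $\alpha$.
\end{remark}

\section{Conclusions}\label{sec:concl}
\ABIP{} has the limiting behavior that the self-dual embedding requires, and the proof needs no proximity to the central path. With the one-sided rule it reaches a strictly complementary solution at a linear rate from every start. Without the barrier, ADMM converges in entrywise relative error, and over-relaxation gives strict complementarity from almost every start. These bounds involve error-bound constants of the LP and are not polynomial-time bounds. We have not treated adaptive choices of $\beta$ and $\gamma$, inexact linear solves, or nonpolyhedral cones, and we have not determined whether the uniform rule always gives strict complementarity.

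\end{document}
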